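# ANCHORING-INDUCED COLLAPSE: WHEN PLASTICITY-ANCHORED INITIALIZATION CONCENTRATES THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plasticity-Anchored Initialization (PAI) starts each task from a mixture of the latest solution and the average of all earlier solutions, with weight $\beta$ on the average. It was proposed as a remedy for spectral concentration. We show that it can also be the cause. We study depth-$N$ linear networks with slowly trained hidden layers, on isotropic tasks with $n$ examples in dimension $d$. Warm-starting preserves the initial singular values in this model, whereas under PAI they follow a differential equation that we derive. With two layers, this equation flattens every initial spectrum. With three or more layers and a generic initial spectrum, **at most $\lceil 300n/\beta\rceil$ singular values absorb asymptotically all the spectral energy, however large $d$ is**. The order $n/\beta$ is optimal at fixed depth. We also find the exact boundary in $(\beta,n,d,N)$ at which the flat spectrum loses stability. The main tool is a comparison inequality for Gaussian random projections that holds at every condition number.

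## 1 INTRODUCTION

Networks trained on long task streams often develop a few dominant singular values, and this is associated with slower adaptation (Dohare et al., 2024; Kastner et al., 2026). Anonymous (2027) proposes to counter the effect by starting task $t$ from
$$y^t=(1-\beta)z^t+\beta x^t,$$
where $z^t$ is the latest task endpoint and $x^t$ is the average of past endpoints. In that paper's experiments, PAI keeps the stable rank high. Its explanation is that specialization concentrates the spectrum and averaging moderates the drift. Its theorems concern sensitivity to one training example and leave the spectrum open.

Averaging, however, has a spectral effect of its own. Gradient flow conserves certain quadratic functions of the weights, and mixing two networks changes them. To isolate this effect, we take tasks that favor no direction, in a model where warm-starting does no spectral damage:

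*Can the anchor itself concentrate the spectrum?*

It can, and depth decides whether it does. Our **main contributions** are:

- We derive the limiting dynamics of the singular values under PAI, for every depth and anchoring weight (Theorem 4.4).
- We prove a global dichotomy. Two-layer networks converge to a flat spectrum, while deeper networks collapse onto $O(n/\beta)$ directions (Theorem 4.5).
- We give a closed-form threshold for the local stability of the flat spectrum, exact in finite dimension (Theorem 4.6).

## 2 RELATED WORK

**Averaging and Meta-Learning.** At $\beta=1$, PAI is Reptile (Nichol et al., 2018) with outer step $1/t$. The closest analysis is by Saunshi et al. (2020), for a two-layer linear network and two population tasks $\pm\theta_*$. They show that interpolation moves the weights off the curves conserved by gradient flow and amplifies the direction $\theta_*$. We build on that mechanism. Collins et al. (2022) and Yüksel et al. (2024) prove that related methods recover a planted task subspace with two layers. In those results, low rank is inherited from the tasks. Here there is no planted subspace, and the collapse is impossible with two layers. Ma & Obuchi (2026) show that repeated averaging of heads in an unconstrained-feature model converges to a Bures–Wasserstein barycenter.

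**Spectral Concentration.** Depth promotes low rank in matrix factorization from small initialization (Arora et al., 2019), and gradient noise can reduce rank in linear networks (Varre et al., 2024). Kastner et al. (2026) bound adaptation time from below in terms of a given anisotropy. In our model the initialization is not small, within-task training is noiseless, and the concentration disappears when the anchor is removed.

**Tools.** We use the conservation laws of Arora et al. (2018) and Du et al. (2018), and the view of a regression task as a projection (Evron et al., 2022). The limit theorem uses a virtual iterate, as in analyses of momentum, and the Poisson-equation method (Benveniste et al., 1990). Dereziński et al. (2020) approximate the mean of a random projection when the stable rank is large. Collapse leaves that regime, so we need second-moment comparisons that are uniform in the covariance.

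## 3 METHODOLOGY

**Problem Setup.** The network has $L\ge1$ hidden layers $W_l\in\mathbb R^{d\times d}$ and a head $a\in\mathbb R^d$, so its depth is $N=L+1$. Its predictor is $b=P^\top a$, where $P=W_L\cdots W_1$. Task $t$ has $n$ inputs, the columns of $U_t\in\mathbb R^{d\times n}$, labeled by a teacher $\theta_t$. The loss is $\frac12\|r\|^2$, with residual $r=U_t^\top(b-\theta_t)$.

Each task is trained to convergence by gradient flow, with learning rate $1$ for the head and $\varepsilon\in(0,1]$ for the hidden layers:
$$\dot a=-PU_tr,\qquad \dot W_l=-\varepsilon\,W_{>l}^\top a\,(W_{<l}U_tr)^\top. \tag{1}$$
Here $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. Equivalently, all layers share one learning rate and the hidden layers start at scale $\alpha$. Replacing $(W_l,a)$ by $(W_l/\alpha,\alpha^La)$ and rescaling time then gives (1) with $\varepsilon=\alpha^{-2N}$.

### 3.1 Spectral Diagnostics and Conservation Laws

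Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H=W_LW_L^\top$. The two diagnostics used to evaluate PAI are
$$\mathrm{SC@}k=\frac{h_1+\dots+h_k}{\operatorname{tr}H},\qquad \mathrm{StableRank}=\frac{\operatorname{tr}H}{h_1}.$$
By (1), $\dot W_LW_L^\top=\varepsilon a\dot a^\top$ and $\dot W_lW_l^\top=W_{l+1}^\top\dot W_{l+1}$. Training therefore conserves
$$H-\varepsilon aa^\top\qquad\text{and}\qquad D_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}\quad(l<L). \tag{2}$$

### 3.2 The Anchored Recursion

Write $q=1-\beta$. PAI sets $x^1=z^1$ to the initial network and iterates
$$y^t=qz^t+\beta x^t,\qquad z^{t+1}=\text{limit of (1) from }y^t,\qquad x^{t+1}=(1-c_t)x^t+c_tz^{t+1}.$$
We allow $c_t=t^{-\gamma}$ with $\gamma\in(\frac12,1]$. The original algorithm has $\gamma=1$, and warm-starting is $\beta=0$. Progress is measured by the slow time $s_t=\varepsilon\sum_{j<t}c_j$.

### 3.3 Discussion

By (2), fitting a task adds to $H$ whatever it adds to $\varepsilon aa^\top$. Under warm-starting these changes telescope. PAI shrinks the head toward its historical mean without undoing the change in $H$. The hidden layers therefore accumulate the covariance of the head, which in turn depends on the hidden layers.

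## 4 THEORETICAL ANALYSIS

**Assumption 4.1 (Isotropic tasks and balanced start).** *The pairs $(U_t,\theta_t)$ are i.i.d. The matrix $U_t$ is a uniformly random orthonormal $n$-frame, with $1\le n\le d-2$. The teacher is independent of $U_t$, has mean zero and covariance $I$, and satisfies $\|\theta_t\|\le R$. The initial network does not depend on $\varepsilon$ and has $a=0$, all $D_l=0$, and $H=H_0\succ0$.*

For example, all hidden layers may start at the same positive definite matrix.

**Setup.** Let $\beta\in(0,1]$. For $M\succ0$, let $\Pi$ be the orthogonal projection onto the span of $n$ independent $\mathcal N(0,M)$ vectors. Define $V(M)$ as the unique solution of
$$V=q^2\,\mathbb E[(I-\Pi)V(I-\Pi)]+\mathbb E[\Pi M^{-1}\Pi]. \tag{3}$$
The right side is a contraction in $V$. The solution is positive definite, smooth in $M$, homogeneous of degree $-1$, and equivariant under orthogonal conjugation. In particular, for $M=\operatorname{diag}(m_i)$ we can write
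$$V(M)=\operatorname{diag}(m_iw_i),\qquad w_i=w_i(m)>0.$$
The following lemma drives the global results. Its second part places no restriction on $d$ or on the conditioning of $M$.

**Lemma 4.2 (Two-Sided Comparison).** *Let $m_1\ge\dots\ge m_d>0$ and $i>k$.*

*(a) $w_i\ge w_k$, with strict inequality if $m_i<m_k$.*

*(b) If $k\ge300n/\beta$, then $w_i\le(m_k/m_i)^{7/16}\,w_k$.*

**Theorem 4.3 (Spectrum under warm-starting).** *For $\beta=0$, there is a constant $C$ independent of $\varepsilon$ such that*
$$\sup_{t\ge1}\mathbb E\|H(z^t)-H_0\|\le C\varepsilon.$$

**Theorem 4.4 (Spectrum under PAI).** *Fix $\beta\in(0,1]$ and $\bar s<\infty$. Let $h(s)$ start at the eigenvalues of $H_0$ and solve*
$$\frac{dh_i}{ds}=(2-\beta)\,h_i^L\,w_i(h_1^L,\dots,h_d^L). \tag{4}$$
*As $\varepsilon\to0$, the endpoints $z^t$ with $s_t\le\bar s$ are all well defined with probability tending to one, and*
$$\max_{t:\,s_t\le\bar s}\ \max_{l,i}\ \big|\sigma_i^2(W_l(z^t))-h_i(s_t)\big|\to0\quad\text{in probability.}$$

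**Theorem 4.5 (Depth dichotomy).** *Let $h$ solve (4), with $\beta\in(0,1]$.*

*(i) If $N=2$, then $h_1/h_d$ is non-increasing and tends to $1$. The stable rank tends to $d$.*

*(ii) Let $N\ge3$ and $300n/\beta\le k<d$, and suppose $h_k(0)>h_{k+1}(0)$. Put $h_*=\big(h_{k+1}(0)^{-1/8}-h_k(0)^{-1/8}\big)^{-8}$. Then for all $s>0$,*
$$h_{k+1}(s)\le h_*,\qquad \mathrm{SC@}k\ \ge\ 1-\frac{d\,h_*}{(Nns)^{1/N}}. \tag{5}$$
*Hence $\mathrm{SC@}k\to1$, the stable rank has limit superior at most $k$, and $h_1/h_d\to\infty$.*

The initial gap in (ii) may be arbitrarily small. Thus a network can start arbitrarily close to orthogonal and keep stable rank close to $d$ under warm-starting. On the same tasks, for small enough $\varepsilon$ and with high probability, PAI brings the stable rank of every hidden layer below $k+1$.

The normalized spectrum $h/\sum_ih_i$ obeys an autonomous equation after a change of time, and the flat spectrum is an equilibrium of it.

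**Theorem 4.6 (Exact threshold).** *For $\beta\in(0,1]$, define*
$$\Theta=\frac{(d-1)(d+2)}{d(d-n)}+\frac{(1-\beta)^2n}{d-(1-\beta)^2(d-n)}. \tag{6}$$
*The flat spectrum is locally asymptotically stable if $\Theta>2-2/N$. It is repelling in every direction if $\Theta<2-2/N$.*

The first term of (6) exceeds $1$. Stability therefore holds whenever $2q^2n\ge(N-2)(1-q^2)d$. For $N\ge3$ and $\beta\le\frac12$, this covers every admissible $d\le n/(4(N-2)\beta)$. In those dimensions, a nearly flat spectrum does not concentrate on any $k<d$ directions. So at fixed depth, the order $n/\beta$ in Theorem 4.5 cannot be improved.

**Why a third layer matters.** Equation (4) says that $\log h_i$ grows at a rate proportional to $h_i^{L-1}w_i$. By Lemma 4.2(a), the factor $w_i$ favors weak directions, and with one hidden layer it is the only factor. Further layers contribute $h_i^{L-1}$, which favors strong directions. Lemma 4.2(b) shows that this factor wins beyond the first $O(n/\beta)$ directions.

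## 5 WORKED EXAMPLES

Table 1 evaluates (6) for tasks with one example. No simulation is involved.

*Table 1: Smallest dimension in which the flat spectrum is repelling, for $n=1$.*

| Depth | $\beta=0.01$ | $\beta=0.1$ | $\beta=0.85$ | $\beta=1$ |
|---|---|---|---|---|
| $N=2$ | none | none | none | none |
| $N=3$ | 108 | 17 | 7 | 7 |
| $N=5$ | 41 | 8 | 4 | 4 |

**Effect of $\beta$.** The quantity $\Theta$ decreases in $\beta$ and exceeds $2$ as $\beta\to0$. Sufficiently weak anchoring therefore repairs small spectral imbalances at every depth, which warm-starting does not do. Anchoring above the critical weight, when there is one, amplifies them.

**Effect of task size.** If $n\ge d/2$, then $\Theta\ge2$, so the flat spectrum is stable for every $\beta$ and $N$. At $\beta=1$, the critical ratio $n/d$ tends to $(N-2)/(2N-2)$ as $d\to\infty$.

## 6 CONCLUSION

Historical averaging has its own implicit bias. On isotropic tasks it flattens two-layer linear networks and drives deeper ones toward $O(n/\beta)$ dominant directions. Whether an anchor protects the spectrum depends jointly on its weight, the depth, and the amount of data per task.

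**Limitations.** The results concern linear networks, balanced hidden layers, and orthonormal inputs within each task. The limit $\varepsilon\to0$ is taken before $s\to\infty$. Reaching slow time $s$ takes about $e^{s/\varepsilon}$ tasks with uniform averaging, and polynomially many when $\gamma<1$. The results therefore do not contradict the 5,000-task experiments of Anonymous (2027). The constant 300 is not optimized.

## A SPECTRAL ANALYSIS FOR WARM-STARTING

Along (1), the residual satisfies
$$\dot r=-U^\top\mathcal KUr,\qquad \mathcal K=P^\top P+\varepsilon\sum_l\|W_{>l}^\top a\|^2\,W_{<l}^\top W_{<l}. \tag{7}$$

*Proof of Theorem 4.3.* Let $\mu$ and $\mu'$ be the smallest and largest eigenvalues of $H_0$. By (2), at all times $H=H_0+\varepsilon aa^\top$, all hidden layers have the same singular values, and $PP^\top=H^L$. Hence
$$\mu^LI\preceq\mathcal K\preceq N(\mu'+\varepsilon\|a\|^2)^LI,\qquad \|b\|^2=a^\top H^La\ge\|a\|^2(\mu+\varepsilon\|a\|^2)^L,$$
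where the last step is Jensen's inequality. Within a task, the derivative of $\|a\|^2$ is
$$-2\|r\|^2-2\langle U^\top\theta,r\rangle\le-\|r\|^2+2R\|r\|\mathbf 1_{\{\|r\|\le2R\}}.$$
Since $\|r\|$ decays at exponential rate at least $\mu^L$, the last term integrates to at most $C_1=4R^2/\mu^L$. The weights stay bounded and $\int\|r\|<\infty$, so the flow converges.

Let $a_t,b_t,r_t$ be the values at the start of task $t$. The upper bound on $\mathcal K$ gives
$$\int\|r\|^2\ge\frac{\|r_t\|^2}{2N(\mu'+C_1+\varepsilon\|a_t\|^2)^L}.$$
Given the past, $\mathbb E\|r_t\|^2\ge\frac nd\|b_t\|^2$. Combining these bounds,
$$\mathbb E\|a_{t+1}\|^2\le(1-c)\,\mathbb E\|a_t\|^2+C_1,\qquad c=\frac n{2Nd}\Big(\frac{\mu}{\mu'+C_1}\Big)^L.$$
Therefore $\mathbb E\|H(z^t)-H_0\|=\varepsilon\,\mathbb E\|a_t\|^2\le\varepsilon C_1/c$. □

## B SPECTRAL ANALYSIS FOR PAI

### B.1 A single task

**Lemma B.1.** *Suppose a task starts with hidden layers in a fixed compact set of invertible matrices and head $a$ in a fixed ball. Let $P$ be the starting product and $\Pi$ the projection onto the range of $PU$. For small $\varepsilon$, the flow converges, the hidden layers move by $O(\varepsilon)$, and the final head is*
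$$a'=(I-\Pi)a+\Pi P^{-\top}\theta+O(\varepsilon).$$

*Proof.* While the hidden layers remain in a small fixed neighborhood of the compact set, (7) gives $\int\|r\|=O(1)$. By (1), the head stays bounded and the hidden layers move by $O(\varepsilon)$. For small $\varepsilon$ they never leave the neighborhood, so the flow converges with $r=0$.

Now $a'-a=-PU\int r+O(\varepsilon)$, so $(I-\Pi)(a'-a)=O(\varepsilon)$. Zero residual gives $(PU)^\top(a'-P^{-\top}\theta)=O(\varepsilon)$, so $\Pi(a'-P^{-\top}\theta)=O(\varepsilon)$. □

### B.2 Proof of Theorem 4.4

Let $\mathsf H(s)$ solve $\mathsf H'=(2-\beta)V(\mathsf H^L)$ from $H_0$. Since $0\prec V(M)\preceq\|M^{-1}\|I/(1-q^2)$, the solution is increasing and exists for all $s$. By equivariance, it stays diagonal in an eigenbasis of $H_0$, with entries solving (4). The hyperplanes $h_i=h_j$ are invariant by symmetry, so the order of the entries is preserved.

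**Step 1: a virtual iterate.** Define
$$\omega_t=\sum_{j\ge t}c_j\prod_{i=t}^{j-1}q(1-c_i).$$
Then $\omega_t=c_t+q(1-c_t)\omega_{t+1}$ and $\omega_t\le c_t/\beta$. Dominated convergence gives $\omega_t/c_t\to1/\beta$.

On the hidden layers only, put $\Delta_t=z^{t+1}-y^t$, $E_t=z^t-x^t$ and $u^t=x^t+q\omega_tE_t$. Substitution gives the exact identities
$$E_{t+1}=(1-c_t)(qE_t+\Delta_t),\qquad u^{t+1}=u^t+\omega_t\Delta_t. \tag{8}$$
Let $H_t$, $P_t$ and $M_t=P_tP_t^\top$ be computed from $u^t$. Let $a_t$ and $\bar a_t$ be the heads of $z^t$ and $x^t$. Let $\Pi_t$ project onto the range of $P_tU_t$. Given the earlier tasks, $\Pi_t$ has the law of $\Pi$ in (3) with $M=M_t$. Write $\mathbb E_t$ for this conditional expectation.

**Step 2: localization.** Let $\mu=\lambda_{\min}(H_0)$. Let $\mathcal W$ be the set of hidden layers whose squared singular values lie in $[\mu/8,\|\mathsf H(\bar s)\|+\mu]$. On $\mathcal W$ we have $\|P^{-\top}\theta\|\le R_1$ and $\mathbb E\Pi\succeq\nu I$, for constants $R_1,\nu>0$.

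Set $C_0=(R_1+1)/\beta$ and take a radius $R_*\ge C_0$, to be chosen below. Let $T$ be the first $t$ at which
$$s_t>\bar s,\qquad\text{or}\qquad\|H_t-\mathsf H(s_t)\|>\mu/2,\qquad\text{or}\qquad\|\bar a_t\|>R_*.$$
Constants in $O(\cdot)$ may depend on $R_*$, while $C$ does not. We take $\varepsilon$ small given $R_*$.

We claim that for $t\le T$,
$$E_t=O(\varepsilon),\qquad D_l(u^t)=O(\varepsilon),\qquad\|a_t\|\le C_0+\max_{j<t}\|\bar a_j\|, \tag{9}$$
with an empty maximum equal to zero. Suppose this holds up to some $t<T$. For small $\varepsilon$ it places $u^t$ and $y^t$ in $\mathcal W$, and the starting head has norm at most $2R_*$. Lemma B.1 gives $\Delta_t=O(\varepsilon)$, with a constant that does not depend on those in (9). By (8), $\|E_{t+1}\|\le\max_{j\le t}\|\Delta_j\|/\beta$, which is the first bound.

For any fixed quadratic map $\Phi$ of the hidden layers, (8) now gives
$$\Phi(u^{t+1})-\Phi(u^t)=\omega_t\big[\Phi(z^{t+1})-\Phi(y^t)+O(\varepsilon^2)\big]. \tag{10}$$
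Take $\Phi=D_l$ and use (2) and $\varepsilon\sum_{t<T}\omega_t=O(1)$ to obtain the second bound. Lemma B.1 also gives
$$a_{t+1}=(I-\Pi_t)(qa_t+\beta\bar a_t)+\Pi_tP_t^{-\top}\theta_t+O(\varepsilon). \tag{11}$$
So $\|a_{t+1}\|\le q\|a_t\|+\beta\|\bar a_t\|+\beta C_0$, which proves the third.

In particular, $\|\bar a_t\|\le C_0t$ for $t\le T$. Also, by (8), every smooth function of $M_t$ has increments $O(\varepsilon c_t)$.

**Step 3: the averaged head is small.** Write $\bar\Pi_t=\mathbb E_t\Pi_t$. Equation (11) reads
$$a_{t+1}=(I-\bar\Pi_t)(qa_t+\beta\bar a_t)+\zeta_t+O(\varepsilon),$$
where $\zeta_t$ is a martingale difference bounded by $CR_*$. Subtract $q(I-\bar\Pi_t)a_{t+1}$ from both sides and multiply by $J_t=(\beta I+q\bar\Pi_t)^{-1}$. This gives $a_{t+1}=A_t\bar a_t+\xi_t+O(\varepsilon)$, where
$$A_t=\beta J_t(I-\bar\Pi_t),\qquad\xi_t=J_t\zeta_t+qJ_t(I-\bar\Pi_t)(a_t-a_{t+1}),$$
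and $0\preceq A_t\preceq(1-\nu)I$.

Fix $i$. Put $\Xi_t=\sum_{j=i}^{t-1}c_j\xi_j$ and $Z_i=\max_{i\le t\le T}\|\Xi_t\|$. Doob's inequality and summation by parts give
$$\mathbb EZ_i\le CR_*\tau_i+O(\varepsilon),\qquad \tau_i=\Big(\sum_{j\ge i}c_j^2\Big)^{1/2},$$
and $\tau_i\to0$ because $\gamma>\frac12$. The anchor update gives
$$\|\bar a_{t+1}-\Xi_{t+1}\|\le(1-\nu c_t)\|\bar a_t-\Xi_t\|+c_t(Z_i+O(\varepsilon)).$$
Hence, for $i\le t\le T$,
$$\|\bar a_t\|\le C_0i\prod_{j=i}^{t-1}(1-\nu c_j)+(1+\nu^{-1})Z_i+O(\varepsilon). \tag{12}$$

Given $p_0>0$, choose $i$ with $3(1+\nu^{-1})C\tau_i\le p_0$, and then set $R_*=3C_0i$. By Markov's inequality, the third stopping condition occurs with probability at most $p_0+o(1)$.

With $R_*$ now fixed, sum (12) for an arbitrary $i$. Letting $\varepsilon\to0$ and then $i\to\infty$ gives
$$\mathbb E\Big[\varepsilon\sum_{t<T}c_t\|\bar a_t\|\Big]\to0. \tag{13}$$

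**Step 4: averaging.** Call a sequence $X_t$ *negligible* if $\mathbb E\max_{t\le T}\|\varepsilon\sum_{j<t}c_jX_j\|\to0$. The following sequences are negligible:

- bounded martingale differences, by Doob's inequality;
- terms of size $O(\varepsilon+\|\bar a_t\|)$, by (13);
- terms $\mathcal L_t(Y_t-Y_{t+1})$, where $Y_t$ is bounded and the bounded linear maps $\mathcal L_t$ have increments $O(\varepsilon c_t)$, by summation by parts.

Take $Y_t=a_ta_t^\top$ and $\mathcal T_tY=\mathbb E_t[(I-\Pi_t)Y(I-\Pi_t)]$. The teacher is centered and independent of $\Pi_t$, and $P_t^{-\top}\theta_t$ has conditional covariance $M_t^{-1}$. So (11) and (3) give
$$(\mathrm{Id}-q^2\mathcal T_t)\big(Y_t-V(M_t)\big)=Y_t-Y_{t+1}+\zeta_t'+O(\varepsilon+\|\bar a_t\|),$$
where $\zeta'_t$ is a bounded martingale difference. Inverting the operator shows that $Y_t-V(M_t)$ is negligible. Moreover, $M_t=H_t^L+O(\varepsilon)$ by (9).

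Finally, (10) with $\Phi=H$, together with (2), gives
$$H_{t+1}-H_t=\varepsilon\omega_t\big[Y_{t+1}-q^2Y_t+O(\varepsilon+\|\bar a_t\|)\big].$$
Since $\omega_t/c_t\to1/\beta$ and $(1-q^2)/\beta=2-\beta$,
$$H_t=H_0+(2-\beta)\,\varepsilon\sum_{j<t}c_jV(H_j^L)+o_{\mathbb P}(1),$$
uniformly in $t\le T$. The sequence $\mathsf H(s_t)$ satisfies the same relation with error $O(\varepsilon)$. The discrete Gronwall inequality gives $\max_{t\le T}\|H_t-\mathsf H(s_t)\|\to0$ in probability.

Thus $s_T>\bar s$ with probability at least $1-p_0-o(1)$. By (9), the squared singular values of each hidden layer of $z^t$ are within $O(\varepsilon)$ of the eigenvalues of $H_t$. Since $p_0$ was arbitrary, the theorem follows. □

## C COMPARISON OF RANDOM PROJECTIONS

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^n$. Define
$$S=\sum_jm_jg_jg_j^\top,\qquad K_{ij}=g_i^\top S^{-1}g_j,\qquad\kappa_{ij}=\mathbb EK_{ij}^2.$$
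For $M=\operatorname{diag}(m)$, the projection in (3) has entries $\Pi_{ij}=\sqrt{m_im_j}\,K_{ij}$. Put $\pi_i=\mathbb E\Pi_{ii}$. The diagonal of (3) becomes
$$\delta_iw_i=\sum_j\kappa_{ij}e_j,\qquad\text{where }\ \delta_i=1-q^2+2q^2\pi_i,\quad e_j=1+q^2m_j^2w_j. \tag{14}$$

### C.1 Rotating two coordinates

Fix distinct indices $i,k$ with $x=m_i/m_k\le1$. Let $\Gamma$ have rows $g_i^\top,g_k^\top$. Let $S_0=\sum_{j\ne i,k}m_jg_jg_j^\top$, which is almost surely invertible because $n\le d-2$. Let $y_1\ge y_2\ge0$ be the eigenvalues of $Y=\Gamma S_0^{-1}\Gamma^\top$, and put
$$\ell=\frac{m_ky_1}{1+m_ky_1},\qquad\text{so that}\qquad\frac{1+m_iy_1}{1+m_ky_1}=1-(1-x)\ell.$$
Write $j'$ for the image of $j$ under the transposition of $i$ and $k$.

**Lemma C.1.**

1. *If $F=1$ or $F=K_{uv}^2$ for any indices $u,v$, then $\mathbb E[F\Pi_{ii}]\le\mathbb E[F\ell]\le7\,\mathbb E[F\Pi_{kk}]$.*
2. *For every $j$, $\ \mathbb E\big[K_{ij}^2(1-2(1-x)\ell)\big]\le\kappa_{kj'}\le\kappa_{ij}$. The last inequality is strict if $x<1$ and $j\ne i,k$.*
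3. *$\Pi_{kk}$ stochastically dominates $\Pi_{ii}$, and $\pi_i\ge x\pi_k$.*

*Proof.* The law of $\Gamma$ is invariant under left rotations. We may therefore fix the other $g_j$ and average over $\Gamma=R_\psi\Gamma_0$. Here $R_\psi$ is rotation by a uniform angle $\psi$, and $\Gamma_0S_0^{-1}\Gamma_0^\top=\operatorname{diag}(y_1,y_2)$. With $M_2=\operatorname{diag}(m_i,m_k)$,
$$D:=\det(I+YM_2)=\alpha_1\cos^2\psi+\alpha_2\sin^2\psi,$$
where $\alpha_1=(1+m_iy_1)(1+m_ky_2)$ and $\alpha_2=(1+m_iy_2)(1+m_ky_1)$. Note that $\alpha_2-\alpha_1=(m_k-m_i)(y_1-y_2)\ge0$.

For $j\ne i,k$, let $f_j=\Gamma S_0^{-1}g_j$. Use the Woodbury identity and $\operatorname{adj}(I+YM_2)=I+\operatorname{adj}(M_2)\operatorname{adj}(Y)$. For $j,l\notin\{i,k\}$, they give
$$\begin{aligned}
D\,\Gamma S^{-1}\Gamma^\top&=Y+y_1y_2\operatorname{adj}(M_2),\\
D\,\Gamma S^{-1}g_j&=f_j+\operatorname{adj}(M_2)\operatorname{adj}(Y)f_j,\\
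D\,K_{jl}&=D\,g_j^\top S_0^{-1}g_l-f_j^\top M_2f_l-m_im_k\,f_j^\top\operatorname{adj}(Y)f_l.
\end{aligned}\tag{15}$$
Both $f_j$ and $\operatorname{adj}(Y)f_j$ equal $R_\psi$ times a fixed vector. So every $DK_{uv}$ is a homogeneous form of degree one or two in $(\cos\psi,\sin\psi)$, where constants count as multiples of $\cos^2\psi+\sin^2\psi$.

Change variables by $\cos\phi=\sqrt{\alpha_1/D}\,\cos\psi$ and $\sin\phi=\sqrt{\alpha_2/D}\,\sin\psi$. Then
$$d\psi=\frac{D\,d\phi}{\sqrt{\alpha_1\alpha_2}},\qquad\frac1D=\frac{\cos^2\phi}{\alpha_1}+\frac{\sin^2\phi}{\alpha_2},$$
so $D$ is non-decreasing in $\sin^2\phi$. The first line of (15) gives
$$K_{ii}=\frac{y_1\cos^2\phi}{1+m_iy_1}+\frac{y_2\sin^2\phi}{1+m_iy_2},\qquad K_{kk}=\frac{y_1\sin^2\phi}{1+m_ky_1}+\frac{y_2\cos^2\phi}{1+m_ky_2}. \tag{16}$$

*Part 1.* By (16), $\Pi_{ii}\le\ell$ and $\Pi_{kk}\ge\ell\sin^2\phi$. Since $\ell$ does not depend on $\psi$, it suffices to show that $\sin^2\phi$ has mean at least $1/7$ under the measure $F\,d\psi$, whenever that measure is nonzero.

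In the degree-one case, the measure is proportional to $(A\cos\phi+B\sin\phi)^2d\phi$, and the mean is at least $1/4$.

In the degree-two case, which includes $F=1=D^2/D^2$, it is proportional to $Q^2D\,d\phi$ with $Q=A+B\cos2\phi+C\sin2\phi$. Under $Q^2d\phi$, the mean of $\cos2\phi$ is
$$\frac{AB}{A^2+(B^2+C^2)/2}\le\frac1{\sqrt2}.$$
So the mean of $\sin^2\phi$ is at least $(1-2^{-1/2})/2>1/7$. Reweighting by $D$ cannot lower this mean, because $D$ is non-decreasing in $\sin^2\phi$.

*Part 2.* First let $j\ne i,k$, and write $f_j=R_\psi(p_1,p_2)^\top$. By (15),
$$\begin{aligned}DK_{ij}&=(1+m_ky_2)p_1\cos\psi-(1+m_ky_1)p_2\sin\psi,\\ DK_{kj}&=(1+m_iy_2)p_1\sin\psi+(1+m_iy_1)p_2\cos\psi.\end{aligned}$$
The averages of $\cos^2\psi/D^2$ and $\sin^2\psi/D^2$ are $1/(2\alpha_1\sqrt{\alpha_1\alpha_2})$ and $1/(2\alpha_2\sqrt{\alpha_1\alpha_2})$. The mixed term averages to zero. Comparing the coefficients of $p_1^2$ and $p_2^2$ gives
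$$\int K_{kj}^2\,d\psi=\frac{(1+m_iy_1)(1+m_iy_2)}{(1+m_ky_1)(1+m_ky_2)}\int K_{ij}^2\,d\psi.$$
The factor lies in $[(1-(1-x)\ell)^2,1]$ and is almost surely below $1$ if $x<1$. This proves both bounds and strictness. For $j=k$, both bounds follow from $\kappa_{ki}=\kappa_{ik}$.

For $j=i$, let $S'$ be $S$ with the weights $m_i$ and $m_k$ exchanged. Then $K'=g_i^\top S'^{-1}g_i$ has the law of $K_{kk}$, and $S'\preceq S+(m_k-m_i)g_ig_i^\top$. By (16), $K_{ii}\le y_1/(1+m_iy_1)$. Therefore
$$K'\ge\frac{K_{ii}}{1+(m_k-m_i)K_{ii}}\ge K_{ii}\,(1-(1-x)\ell). \tag{17}$$
Squaring gives the lower bound. For the upper bound, $\mathbb E[K_{ii}+K_{kk}]$ is a symmetric convex function of $(m_i,m_k)$. Its partial derivatives are $-(\kappa_{ii}+\kappa_{ik})$ and $-(\kappa_{kk}+\kappa_{ik})$. For such a function, the smaller argument has the smaller partial derivative, so $\kappa_{ii}\ge\kappa_{kk}$.

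*Part 3.* Since $m_iK_{ii}\le1$, the first inequality in (17) gives $m_kK'\ge m_iK_{ii}$, which proves domination. The function $\mathbb E\log\det S$ is symmetric and concave in $m$, with partial derivatives $\mathbb EK_{jj}$. Hence $\mathbb EK_{ii}\ge\mathbb EK_{kk}$, that is, $\pi_i\ge x\pi_k$. □

### C.2 Proof of Lemma 4.2

If $m_i=m_k$, then $w_i=w_k$ by symmetry. Assume $x=m_i/m_k<1$.

**Part (a).** Subtract equation (14) at $k$ from the same equation at $i$. By Lemma C.1(2), the terms with $j\ne i,k$ contribute a strictly positive amount, and $\kappa_{ii}\ge\kappa_{kk}$. Collecting the multiples of $w_i$ and $w_k$ gives $G_iw_i>G_kw_k$, where
$$G_j=1-q^2+q^2\,\mathbb E[2\Pi_{jj}-\Pi_{jj}^2]+q^2m_j^2\kappa_{ik},\qquad j\in\{i,k\}.$$
The function $2u-u^2$ increases on $[0,1]$, so Lemma C.1(3) gives $0<G_i\le G_k$. Thus $w_i>w_k$.

**Part (b).** Put $\eta=7n/(\beta k)\le7/300$. For each $l<k$, apply Lemma C.1(1) to the pair $(k,l)$ to get $\mathbb E[F\Pi_{kk}]\le7\,\mathbb E[F\Pi_{ll}]$. This also holds for $l=k$. Summing over $l\le k$ and using $\operatorname{tr}\Pi=n$ gives
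$$\mathbb E[F\Pi_{kk}]\le\beta\eta\,\mathbb EF. \tag{18}$$
Now apply parts 1 and 2 of Lemma C.1 to the pair $(i,k)$, with $F=K_{ij}^2$. Together with (18), they give
$$\kappa_{kj'}\ge(1-14\eta(1-x))\,\kappa_{ij}\qquad\text{for all }j. \tag{19}$$
Multiply by $e_j$, sum over $j$, and use (14):
$$(1-14\eta(1-x))\,\delta_iw_i\le\delta_kw_k+(\kappa_{kk}-\kappa_{ik})(e_i-e_k). \tag{20}$$

Let $\rho=w_i/w_k$, so $\rho\ge1$ by part (a). We have three estimates.

- By (18) with $F=1$, $\pi_k\le\beta\eta$. Since $\delta_k\ge\beta$ and $\pi_i\ge x\pi_k$, we get $\delta_i/\delta_k\ge1-2\eta(1-x)$.
- Cauchy–Schwarz and (19) give $\kappa_{ik}\le\sqrt{\kappa_{ii}\kappa_{kk}}\le2\kappa_{kk}$. Hence $m_k^2|\kappa_{kk}-\kappa_{ik}|\le\mathbb E\Pi_{kk}^2\le\beta\eta$.
- $|e_i-e_k|\le m_k^2w_k|1-x^2\rho|\le m_k^2w_k\,[2(1-x)+\rho-1]$.

Dividing (20) by $\delta_kw_k$ therefore yields
$$(1-16\eta(1-x))\rho\le1+\eta\,[2(1-x)+\rho-1].$$
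Using $\rho\ge1$ again, we get $(1-\eta-18\eta(1-x))\rho\le1-\eta$. Since $18\eta/(1-\eta)\le126/293<7/16$,
$$\frac1\rho\ge1-\frac7{16}(1-x)\ge x^{7/16},$$
where the last step is the weighted AM–GM inequality. □

## D LONG-TIME BEHAVIOR

Let $\sigma=\sum_ih_i$ and $v_i(h)=h_i^Lw_i$. By (3), $\sum_iv_i\ge\mathbb E\operatorname{tr}(\Pi M^{-1})\ge n/\sigma^L$. Integrating (4) gives
$$\sigma(s)\ge(Nns)^{1/N}. \tag{21}$$
The map $v$ is homogeneous of degree $-L$. In the time variable defined by $d\vartheta=(2-\beta)\sigma^{-N}ds$, the normalized spectrum $p=h/\sigma$ therefore satisfies
$$\frac{dp}{d\vartheta}=v(p)-p\sum_jv_j(p),\qquad\frac{d\log\sigma}{d\vartheta}=\sum_jv_j(p). \tag{22}$$
If $p$ stays in a compact subset of the open simplex, (21) and (22) force $\vartheta\to\infty$.

### D.1 Proof of Theorem 4.5

(i) For $L=1$, the derivative of $\log(h_1/h_d)$ in $\vartheta$ is $w_1(p)-w_d(p)$. By Lemma 4.2(a), it is negative unless $p$ is flat. Hence $p$ stays in a compact subset of the open simplex. By continuity, the derivative is bounded away from zero while $h_1/h_d$ is bounded away from $1$. So $h_1/h_d\to1$.

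(ii) By (4),
$$\frac d{ds}h_j^{-1/8}=-\frac{2-\beta}8\,h_j^{L-9/8}w_j.$$
For $L\ge2$, Lemma 4.2(b) gives
$$\frac{h_{k+1}^{L-9/8}\,w_{k+1}}{h_k^{L-9/8}\,w_k}\le\Big(\frac{h_{k+1}}{h_k}\Big)^{9(L-2)/16}\le1.$$
Thus $h_{k+1}^{-1/8}-h_k^{-1/8}$ is non-decreasing, which implies $h_{k+1}\le h_*$. Combining this with (21) proves (5). The remaining claims follow from $\mathrm{StableRank}\le k/\mathrm{SC@}k$ and $h_1\ge\sigma/d$. □

### D.2 Proof of Theorem 4.6

Let $\varrho=n/d$ and $g=1-q^2(1-\varrho)$. At $M=I$, equation (3) gives $V=\bar vI$ with $\bar v=\varrho/g$.

Let $\Pi_0$ be a uniform rank-$n$ projection and $\Pi_0^\perp=I-\Pi_0$. A diagonal entry $B$ of $\Pi_0$ has law $\mathrm{Beta}(\frac n2,\frac{d-n}2)$, so $\mathbb E[B(1-B)]=\frac{n(d-n)}{d(d+2)}$. Since $\Pi_0^2=\Pi_0$, each off-diagonal entry has second moment $\mathbb E[B(1-B)]/(d-1)$. For diagonal traceless $E$, it follows that
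$$\mathbb E[\Pi_0^\perp E\Pi_0]=\chi E,\qquad\chi=\frac{n(d-n)}{(d-1)(d+2)}.$$
Consequently, $\mathbb E[\Pi_0E\Pi_0]=(\varrho-\chi)E$ and $\mathbb E[\Pi_0^\perp E\Pi_0^\perp]=(1-\varrho-\chi)E$.

At $M=I+E$, the projection onto $M^{1/2}\operatorname{range}(\Pi_0)$ is
$$\Pi=\Pi_0+\tfrac12\big(\Pi_0^\perp E\Pi_0+\Pi_0E\Pi_0^\perp\big)+O(\|E\|^2).$$
So the linearization of (3) is solved by $V=\bar vI+\lambda E$, where
$$\lambda=q^2\big[(1-\varrho-\chi)\lambda-\bar v\chi\big]+2\chi-\varrho.$$
Solving, and noting that $\Theta=\varrho/\chi+q^2\varrho/g$, we find
$$\frac\lambda{\bar v}=\frac{2\chi g}{\varrho(g+q^2\chi)}-1=\frac2\Theta-1.$$
Since $m_i=h_i^L$, the Jacobian of (22) at the flat spectrum, on the tangent space of the simplex, is a positive multiple of
$$\Big[L\Big(\frac2\Theta-1\Big)-1\Big]\mathrm{Id}=\Big[\frac{2(N-1)}\Theta-N\Big]\mathrm{Id}.$$
This is negative definite when $\Theta>2-2/N$ and positive definite when $\Theta<2-2/N$. Both claims follow by linearization. □

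### D.3 Scope and boundary cases

An exactly flat spectrum remains flat under (4), so Theorem 4.5(ii) needs an initial gap. Theorem 4.6 is local and does not decide the case $\Theta=2-2/N$. For $N\ge3$, we do not determine the exact number of surviving directions, or the global behavior when $d\le\lceil300n/\beta\rceil$.
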